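# A Penalty Threshold Independent of Smoothing for Linearized ADMM With Separable Weakly Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust sparse recovery with the $\ell_1$-loss and a nonconvex penalty can be carried out by the alternating direction method of multipliers (ADMM) after smoothing the loss. The known convergence condition forces the penalty parameter $\rho$ to diverge as the smoothing parameter $\varepsilon$ tends to zero. We determine how far this requirement can be relaxed for linearized ADMM with an exact residual update and a step size in the usual range. Let $\chi(A)$ be the largest norm of the inverse of a nonsingular square submatrix of the sensing matrix $A$. For every separable convex loss and separable $\omega$-weakly convex penalty with a finite optimal value, $\rho>16\omega\chi(A)^2$ makes the increments square summable and every cluster point stationary. Neither term has to be smooth, Lipschitz or polyhedral. If the step size stays a fixed factor below its upper limit, the constant 16 improves to $1+o(1)$ as $\chi(A)\|A\|\to\infty$. Conversely, let $A$ have two nonzero entries in some row or column, and let $\rho<\omega\chi(A)^2$. Then, for every small $\varepsilon\ge0$, the iteration oscillates on some instance with a minimax concave penalty. The worst-case threshold therefore stays bounded as $\varepsilon\to0$, although it is exponentially large in the dimension for Gaussian sensing matrices of fixed aspect ratio.

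## I. Introduction

Compressive sensing seeks a sparse signal $x\in\mathbb R^n$ from a noisy observation $y$ of $Ax$, where $A\in\mathbb R^{m\times n}$. The $\ell_1$-loss limits the influence of outliers in $y$, and a nonconvex penalty $P$ reduces the shrinkage of large coefficients. Wen, Yang, Pei, Yu and Liu [1] combined the two in the formulation

$$\min_x\ \frac1\mu\|Ax-y\|_{1,\varepsilon}+P(x),\qquad \|v\|_{1,\varepsilon}=\sum_i\sqrt{v_i^2+\varepsilon^2}. \tag{1}$$

They observed that linearized ADMM does not converge in experiments with $\varepsilon=0$. For $\varepsilon>0$ they analyzed a version that also linearizes the loss, under a condition that implies $\rho>2/(\mu\varepsilon)$. As they point out, this sends $\rho$ to infinity when the smoothing is removed.

Such a dependence is typical. The standard global analyses of nonconvex ADMM bound the change in the multiplier through a Lipschitz gradient, and they require $\rho$ to dominate the Lipschitz constant [2]–[4]. For ADMM with an arbitrary nonconvex second term, thresholds of this kind are tight [5]. The primal-dual analysis of weakly convex regularizers in [6] also needs a smooth loss. A recent discussion of these assumptions is given in [7].

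Results for two nonsmooth terms have used convexity of the sum [8], restricted strong convexity [9], a local initialization [10], or an increasing penalty parameter [11]. The work [12] proves fixed-parameter convergence for a partial splitting, and shows that the full splitting can cycle for all large $\rho$ under a nonconvex constraint. The closest technique to ours is that of Zhang and Luo [13], who add a dual gap and a proximal value to the augmented Lagrangian and use a Hoffman-type error bound. They treat a smooth objective on a polyhedron, and their algorithm has an extra averaging step.

In this paper we fix $A$ and ask which $\rho$ is safe for all $\varepsilon$ at once. We answer this for the larger class

$$\min_x\ F(x)=f(Ax-y)+P(x),\qquad f(v)=\sum_if_i(v_i),\quad P(x)=\sum_jp_j(x_j), \tag{2}$$

where the loss is convex and the penalty is $\omega$-weakly convex. The answer is given by

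$$\chi(A)=\max\big\{\|A_{ZS}^{-1}\|:\ A_{ZS}\text{ is a nonsingular square submatrix of }A\big\}. \tag{3}$$

### A. Contributions

First, we show that $\rho>16\omega\chi(A)^2$ gives square summable increments and stationary cluster points on the whole class (2). The condition does not involve the loss, the data or the initial point. The proof replaces the Lipschitz gradient by a bound on the mixed differences of a value function, which follows from separability. For (1) with the penalties listed in Section II, the whole sequence converges for every $\varepsilon\ge0$.

Second, we show that no $\rho<\omega\chi(A)^2$ is safe, even within (1) and for small positive $\varepsilon$. This holds for every matrix with two nonzero entries in some row or column.

Finally, we close the gap between the constants 1 and 16 as $\chi(A)\|A\|\to\infty$, for step sizes a fixed factor below the usual limit. This covers large dense matrices with the step size used in [1].

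All results concern the iteration whose residual subproblem is solved exactly, as in [1, Eqs. (18) and (22)]. We make no claim about its explicit approximation [1, Eq. (23)].

### B. Outline and Notations

Section II describes the problem class, and Section III states the algorithm. Section IV gives the sufficient conditions, and Section V gives the lower bounds. Section VI concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|d\|_M^2=d^TMd$. The submatrix $A_{ZS}$ has rows $Z$ and columns $S$. Scalar functions act on vectors entrywise. For a weakly convex $P$, we write $\partial P(x)=\partial(P+\frac\omega2\|\cdot\|^2)(x)-\omega x$. A pair $(x,\lambda)$ is *stationary* if $-A^T\lambda\in\partial P(x)$ and $\lambda\in\partial f(Ax-y)$.

## II. Separable Penalties and the Condition Measure

Throughout, $A\ne0$ and $\omega>0$. We call (2) *$\omega$-admissible* if all $f_i$ and all $p_j(t)+\frac\omega2t^2$ are proper, closed and convex, and $F_*=\inf F$ is finite. The functions may take the value $+\infty$. The nonconvex penalties of [1] enter as follows.

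(i) *Minimax concave (MC).* The penalty $p(t)=\int_0^{|t|}\max(\nu-\omega s,0)\,ds$ has slope $\nu>0$ and weak convexity modulus $\omega$.

(ii) *Hard-thresholding.* The penalty $2-\max(\sqrt2-|t|,0)^2$ has the form (i) with $\omega=2$.

(iii) *Smoothly clipped absolute deviation (SCAD).* With shape parameter $a>2$, the modulus is $\omega=1/(a-1)$.

(iv) *$\ell_q$, $0<q<1$.* This penalty is not weakly convex. In (1) it will be assigned the effective modulus

$$\omega_q=qt_0^{q-2},\qquad t_0=\frac12\Big(\frac q{2\Gamma}\Big)^{1/(1-q)},\qquad \Gamma=\frac3\mu\max_j\sum_i|A_{ij}|. \tag{4}$$

The measure (3) is of the type used to bound weighted least-squares solutions [14], [15]. If some row or column of $A$ has $N$ nonzero entries, the smallest has magnitude at most $\|A\|/\sqrt N$. Hence

$$\chi(A)\|A\|\ge\sqrt N\ge1. \tag{5}$$

For a totally unimodular matrix, every inverse in (3) has entries in $\{0,\pm1\}$, so $\chi(A)\le\min(m,n)$.

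## III. The Linearized ADMM

For a step size $0<\tau\le\|A\|^{-2}$, the iteration is

$$
\begin{aligned}
x^{k+1}&\in\arg\min_x\ P(x)+\frac\rho{2\tau}\big\|x-x^k+\tau A^T(Ax^k-y-v^k+\lambda^k/\rho)\big\|^2,\\
v^{k+1}&=\arg\min_v\ f(v)+\frac\rho2\|Ax^{k+1}-y-v+\lambda^k/\rho\|^2,\\
\lambda^{k+1}&=\lambda^k+\rho(Ax^{k+1}-y-v^{k+1}).
\end{aligned}\tag{6}
$$

In the notation of [1], $\tau=\tau_1$ and $\lambda=-w$. Both minimizations split into scalar problems. For an admissible problem, the first has a unique solution when $\rho>\omega\tau$.

We use the variables $\sqrt{\rho/\tau}\,x$, $\sqrt\rho\,(v+y)$ and $\lambda/\sqrt\rho$, keeping the names of the variables and functions. This gives (6) with $\rho=\tau=1$ and with $y$ absorbed into $f$. The matrix, its condition measure and the modulus become

$$B=\sqrt\tau A,\qquad \kappa=\chi(B)=\frac{\chi(A)}{\sqrt\tau},\qquad \eta_0=\frac{\omega\tau}\rho. \tag{7}$$

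Thus $\|B\|\le1$, $\kappa\ge\chi(A)\|A\|\ge1$, and $\eta_0\kappa^2=\omega\chi(A)^2/\rho$. The lemmas are stated in these variables.

Call $s=(x,\lambda,e,b)$ a *perturbed stationary point* if

$$-e-B^T\lambda\in\partial P(x),\qquad \lambda\in\partial f(Bx-b). \tag{8}$$

For $k\ge1$ put $u^k=x^{k+1}-x^k$, $r^k=\lambda^k-\lambda^{k-1}=Bx^k-v^k$ and $d^k=(u^k,r^k)$. The optimality conditions of (6) show that

$$s^k=(x^{k+1},\lambda^k,e^k,b^k),\qquad \begin{pmatrix}e^k\\ b^k\end{pmatrix}=Md^k,\qquad M=\begin{pmatrix}I&B^T\\B&I\end{pmatrix}\succeq0, \tag{9}$$

satisfies (8), with $Bx^{k+1}-b^k=v^k$. For $k\ge2$, so does

$$\bar s^k=(x^k,\lambda^k,\bar e^k,r^k),\qquad \bar e^k=u^{k-1}-B^T(r^k-r^{k-1}). \tag{10}$$

## IV. Convergence Analysis

In the four lemmas below, the problem is admissible and $\eta_0<\eta<1$. Define

$$\phi(a,b)=\inf_x\Big\{P(x)+\frac\eta2\|x\|^2-\langle a,x\rangle+f(Bx-b)\Big\}. \tag{11}$$

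Call $b$ *feasible* if this value is finite. The objective is strongly convex, so it then has a unique minimizer $x(a,b)$. The vector $0$ is feasible, and so is the vector $b$ of any perturbed stationary point.

**Lemma 1.** For feasible $b,b'$ and all $a,a'$,

$$|\phi(a,b)-\phi(a,b')-\phi(a',b)+\phi(a',b')|\le\kappa\|a-a'\|\,\|b-b'\|, \tag{12}$$

and $\|x(a,b)-x(a,b')\|\le\kappa\|b-b'\|$.

Lemma 1 is a proximity result in the tradition of [16], and it rests on the least-squares identity of [15]. We use it to build potential functions. For a perturbed stationary point, set $a=\eta x-e$, $\hat x=x(a,0)$, and

$$
\begin{aligned}
W&=\phi(a,0)-\phi(a,b)-\langle\lambda,b\rangle,\\
U&=\phi(a,0)-\langle e,x\rangle+\tfrac\eta2\|x\|^2,\\
V&=\phi(a,b)-\phi(\eta x,b)+\phi(\eta x,0)-\langle e,x\rangle+\tfrac\eta2\|x\|^2.
\end{aligned}
$$

**Lemma 2.** Every perturbed stationary point satisfies

$$W\ge0,\quad \|\hat x-x\|\le\kappa\|b\|,\quad U\ge F(\hat x)-\kappa\|e\|\|b\|,\quad |V-U|\le\kappa\|e\|\|b\|. \tag{13}$$

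For any two such points $s,s'$, write $\Delta$ for the value at $s$ minus the value at $s'$. Then

$$\Delta W\le-\langle b,\Delta\lambda\rangle+\kappa\|b\|\|\Delta a\|, \tag{14}$$

$$\Delta U\le-\langle e,\Delta x\rangle+\tfrac\eta2\|\Delta x\|^2+\kappa\|b'\|\|\Delta a\|, \tag{15}$$

$$\Delta V\le-\langle e,\Delta x\rangle+\tfrac\eta2\|\Delta x\|^2+\kappa\|e\|\|\Delta b\|+\kappa\eta\|b'\|\|\Delta x\|. \tag{16}$$

Inequality (14) controls the multiplier without any smoothness. Next let $D_k=\|d^k\|_M$ and $E_k=\|d^k-d^{k-1}\|_M$. Let $\delta_k=\langle v^k-v^{k-1},r^k\rangle$. For $k\ge2$, each coordinate contributes a nonnegative term to $\delta_k$, because $\partial f_i$ is monotone. The next lemma adapts the monotonicity of increments known for convex ADMM [17].

**Lemma 3.** For $k\ge1$, $\|e^k\|$ and $\|b^k\|$ are at most $D_k$. For $k\ge2$, $\|e^k-e^{k-1}\|$ and $\|b^k-b^{k-1}\|$ are at most $E_k$, and

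$$D_k^2-D_{k-1}^2+E_k^2+2\delta_k\le2\eta\|u^k\|^2, \tag{17}$$

$$(1-\eta)\|u^k\|\le D_{k-1},\qquad \|r^k\|^2+\|v^k-v^{k-1}\|^2\le D_{k-1}^2. \tag{18}$$

**Lemma 4.** Evaluate $U_k$, $W_k$ and $\hat x^k$ at $s^k$, and let $H_k=U_k+W_k+(\frac52\kappa^2+\frac34)D_k^2$. Then $H_k\ge F(\hat x^k)\ge F_*$, and for $k\ge2$,

$$H_k-H_{k-1}\le-\tfrac12D_{k-1}^2+\big(5\kappa^2\eta+10\kappa^2\eta^2+\tfrac\eta2\big)\|u^k\|^2. \tag{19}$$

**Theorem 1.** Let (2) be $\omega$-admissible, and assume one of the following conditions.

(a) $\tau\|A\|^2\le1$ and $\rho>16\,\omega\chi(A)^2$.

(b) $\sqrt\tau\|A\|\le\theta<1$ and

$$\rho>\Big(1+\frac{C_\theta}{\sqrt{\log\kappa}}\Big)\omega\chi(A)^2, \tag{20}$$

where $\kappa=\chi(A)/\sqrt\tau$ and $C_\theta$ is a suitable constant depending only on $\theta$.

Then, from every initial point, the iterates $z^k=(x^k,v^k,\lambda^k)$ of (6) satisfy $\sum_k\|z^{k+1}-z^k\|^2<\infty$. Every cluster point of $(x^k,\lambda^k)$ is stationary.

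Under (a), the proof also bounds the residuals in (8):

$$\min_{1\le k\le N}\big(\|e^k\|^2+\|b^k\|^2\big)\le\frac{32(H_1-F_*)}N.$$

Taking $x=x^2$ in (11) gives $U_1\le F(x^2)$ and $W_1\le f(Bx^2)-f(v^1)-\langle\lambda^1,b^1\rangle$. For (1) with fixed data, parameters and initial point, the numerator is therefore bounded uniformly over $0\le\varepsilon\le1$.

**Theorem 2.** Consider (1) with any $\varepsilon\ge0$. Let $P$ be one of the penalties (i)–(iii) with modulus $\omega$, or the $\ell_q$-penalty with rational $q\in(0,1)$ and $\omega=\omega_q$. If $\tau\|A\|^2\le1$ and $\rho>16\omega\chi(A)^2$, then $z^k$ converges for every $y$ and every initial point, and the limit of $(x^k,\lambda^k)$ is stationary.

The penalties (i)–(iii) are bounded, so (1) is not coercive when $m<n$. Theorem 2 does not assume that the iterates are bounded.

## V. Lower Bounds

### A. Oscillation Below the Threshold

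**Theorem 3.** Suppose that some row or column of $A$ has two nonzero entries and that $\tau\|A\|^2<1$. Let $0<\rho<\omega\chi(A)^2$ and $\mu>0$. For every sufficiently small $\varepsilon\ge0$, there are a vector $y$, an MC penalty of modulus less than $\omega$, and an initial point such that the iterates of (6) for (1) are bounded and $x^{k+1}-x^k\not\to0$. For $\varepsilon>0$, this holds on a nonempty open set of initial points.

Let $\rho^*$ be the infimum of those $\rho_0$ such that the conclusion of Theorem 1 holds for all $\rho>\rho_0$ and all $\omega$-admissible problems with the given $A$ and $\tau$. For $A$ as in Theorem 3 and $\sqrt\tau\|A\|\le\theta<1$, we obtain

$$1\le\frac{\rho^*}{\omega\chi(A)^2}\le\min\Big\{16,\ 1+\frac{C_\theta}{\sqrt{\log\kappa}}\Big\}. \tag{21}$$

The experiments in [1] use $\tau\|A\|^2=0.99$. With this step size, (5) shows that the ratio is $1+O(1/\sqrt{\log n})$ for every matrix having a row without zeros.

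Separability of the loss cannot be dropped. Take $A=I_2$, $\tau<1$ and $f(v)=|\zeta^Tv|$, where $\zeta$ is a unit vector with nonzero entries. The multipliers lie on the line spanned by $\zeta$, and the recursion for $(x,\lambda)$ is that of the matrix $\zeta^T$ with the loss $|\cdot|$. Since $\chi(\zeta^T)=1/\min_i|\zeta_i|$ can be arbitrarily large, Theorem 3 rules out a threshold depending only on $A$, $\tau$ and $\omega$.

### B. Random Sensing Matrices

**Proposition 1.** Let $G$ have independent standard Gaussian entries, and let $m/n$ tend to a limit in $(0,1)$. Let $A$ be $G$ or its orthonormalization $(GG^T)^{-1/2}G$. With probability tending to one, $\chi(A)\ge\binom nm e^{-o(n)}$.

For the orthonormal Gaussian matrices of [1] and fixed $\omega$, a value of $\rho$ that is safe for all $\varepsilon$ thus exists, but it must be exponentially large. This is a worst-case statement over the data and the penalty. It does not describe a typical $y$.

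## VI. Conclusion

For linearized ADMM with an exact residual update, a separable convex loss and a separable weakly convex penalty, the penalty parameter need not grow as the smoothing vanishes. Under the assumptions of (21), the worst-case threshold is $\omega\chi(A)^2$ up to a factor of 16, and the factor tends to one as $\chi(A)\|A\|$ grows. We have not determined the exact constant for a fixed matrix, or whether the explicit residual update of [1] has a bounded threshold.

## Appendix A: Proof of Lemma 1

Strong convexity gives $\nabla_a\phi(a,b)=-x(a,b)$, so the two assertions are equivalent.

Suppose first that all $f_i$ and $p_j$ are finite and differentiable. Put $\xi=x(a,b)-x(a,b')$ and $\beta=b-b'$. Subtracting the optimality conditions gives

$$\Omega_2\xi+B^T\Omega_1(B\xi-\beta)=0.$$

Here $\Omega_1\succeq0$ and $\Omega_2\succ0$ are diagonal. Their entries are difference quotients of $f_i'$ and of $p_j'(t)+\eta t$, with the value 1 chosen when the two arguments coincide.

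Thus $\xi$ is the least-squares solution of $C\xi\approx c$ with weights $\Omega=\operatorname{diag}(\Omega_1,\Omega_2)$, where $C=\binom BI$ and $c=\binom\beta0$. Cramer's rule and the Cauchy–Binet formula give, as in [15],

$$\xi=\sum_I\frac{\det(\Omega_{II})\det(C_I)^2}{\det(C^T\Omega C)}\,C_I^{-1}c_I.$$

The sum runs over the sets $I$ of $n$ rows for which $C_I$ is nonsingular. Its coefficients are nonnegative and add up to one. Each $I$ consists of rows $Z$ of $B$ and rows $S^c$ of the identity, with $|Z|=|S|$. The vector $C_I^{-1}c_I$ equals $B_{ZS}^{-1}\beta_Z$ on $S$ and vanishes elsewhere. Hence $\|\xi\|\le\kappa\|\beta\|$.

In general, replace $f_i$ and $p_j+\frac{\eta_0}2t^2$ by their Moreau envelopes. The resulting objectives in (11) are differentiable and $(\eta-\eta_0)$-strongly convex. They increase pointwise to the original objective as the envelope parameter decreases to zero. Their sublevel sets are compact and nested, so their minimum values converge to $\phi$. Inequality (12) passes to the limit. ∎

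## Appendix B: Proof of Lemma 2

By (8), $a-B^T\lambda$ is a subgradient of $P+\frac\eta2\|\cdot\|^2$ at $x$, and $\lambda$ is a subgradient of $f$ at $Bx-b$. It follows that $x=x(a,b)$ and that, for all $\tilde a$ and $\tilde b$,

$$\phi(\tilde a,b)\le\phi(a,b)-\langle x,\tilde a-a\rangle,\qquad \phi(a,\tilde b)\ge\phi(a,b)-\langle\lambda,\tilde b-b\rangle. \tag{22}$$

Taking $\tilde b=0$ gives $W\ge0$. Lemma 1 gives the bounds on $\hat x-x$ and $V-U$. The remaining part of (13) follows from the identity

$$U=F(\hat x)+\langle e,\hat x-x\rangle+\tfrac\eta2\|\hat x-x\|^2. \tag{23}$$

Using (12), and then (22) at $s'$, we get

$$
\begin{aligned}
\phi(a,0)-\phi(a,b)&\le\phi(a',0)-\phi(a',b)+\kappa\|b\|\|\Delta a\|\\
&\le W'+\langle\lambda',b\rangle+\kappa\|b\|\|\Delta a\|.
\end{aligned}
$$

This is (14). In the same way,

$$\phi(a,0)-\phi(a',0)\le\phi(a,b')-\phi(a',b')+\kappa\|b'\|\|\Delta a\|\le-\langle x',\Delta a\rangle+\kappa\|b'\|\|\Delta a\|.$$

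Since $\Delta a=\eta\Delta x-\Delta e$, we have

$$-\langle x',\Delta a\rangle+\Delta\big(-\langle e,x\rangle+\tfrac\eta2\|x\|^2\big)=-\langle e,\Delta x\rangle+\tfrac\eta2\|\Delta x\|^2, \tag{24}$$

and (15) follows.

For (16), start from $\phi(a,b)-\phi(\eta x,b)+\phi(\eta x,0)$. By (12), replacing $b$ by $b'$ in the first two terms costs at most $\kappa\|e\|\|\Delta b\|$. Replacing $\eta x$ by $\eta x'$ in the last two terms then costs at most $\kappa\eta\|b'\|\|\Delta x\|$. Finally use $\phi(a,b')\le\phi(a',b')-\langle x',\Delta a\rangle$ and (24). ∎

## Appendix C: Proof of Lemma 3

If $d=(u,r)$ and $(e,b)=Md$, then

$$\|d\|_M^2=\|b\|^2+\|u\|^2-\|Bu\|^2=\|e\|^2+\|r\|^2-\|B^Tr\|^2. \tag{25}$$

This proves the norm bounds. Weak convexity of $P$, applied at $x^{k+1}$ and $x^k$, gives

$$\langle e^k-e^{k-1}+B^Tr^k,u^k\rangle\le\eta\|u^k\|^2. \tag{26}$$

Since $Bu^k=(v^k-v^{k-1})+(b^k-b^{k-1})$, the left side equals $\langle M(d^k-d^{k-1}),d^k\rangle+\delta_k$. This proves (17).

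Next, $b^{k-1}=r^k+(v^k-v^{k-1})$ and $\delta_k\ge0$. These give the second part of (18), and also $\|b^{k-1}-2r^k\|\le\|b^{k-1}\|$. Rearranging (26) yields

$$(1-\eta)\|u^k\|^2\le\langle(I-B^TB)u^{k-1},u^k\rangle+\langle b^{k-1}-2r^k,Bu^k\rangle.$$

By the Cauchy–Schwarz inequality and (25), the right side is at most $D_{k-1}\|u^k\|$. ∎

## Appendix D: Proof of Lemma 4

The lower bound follows from (13) and $\|e^k\|\|b^k\|\le D_k^2$. Apply (14) and (15) to $s^k$ and $s^{k-1}$. Here $\langle e^k,u^k\rangle+\langle b^k,r^k\rangle=D_k^2$ and $\|\Delta a\|\le E_k+\eta\|u^k\|$. Therefore

$$
\begin{aligned}
\Delta(U+W)&\le-D_k^2+\tfrac\eta2\|u^k\|^2+\kappa(D_k+D_{k-1})(E_k+\eta\|u^k\|)\\
&\le-\tfrac34D_k^2+\tfrac14D_{k-1}^2+\tfrac\eta2\|u^k\|^2+2\kappa^2(E_k+\eta\|u^k\|)^2\\
&\le-\tfrac34D_k^2+\tfrac14D_{k-1}^2+\tfrac52\kappa^2E_k^2+\big(10\kappa^2\eta^2+\tfrac\eta2\big)\|u^k\|^2.
\end{aligned}
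$$

Add $\frac52\kappa^2$ times (17), and add $\frac34(D_k^2-D_{k-1}^2)$ to both sides. This gives (19). ∎

## Appendix E: Proof of Theorem 1

It suffices to prove $\sum D_k^2<\infty$. Then (18) gives square summability, and cluster points are stationary because $\partial P$ and $\partial f$ have closed graphs.

*Part (a).* Take $\eta=1/(16\kappa^2)$, so that $\eta_0<\eta\le1/16$. The coefficient of $\|u^k\|^2$ in (19) is at most $98/256$. By (18), $\|u^k\|^2\le\frac{256}{225}D_{k-1}^2$. Since $\frac12-\frac{98}{225}>\frac1{16}$,

$$H_k\le H_{k-1}-\tfrac1{16}D_{k-1}^2. \tag{27}$$

Thus $\sum_{k\ge1}D_k^2\le16(H_1-F_*)$.

*Part (b).* Below, $C$ denotes constants depending only on $\theta$. Put $J=\lfloor\frac13\log_2\kappa\rfloor$. By part (a), after enlarging $C_\theta$, we may assume that $J$ exceeds any given constant depending on $\theta$. Fix $\eta\in(\eta_0,\kappa^{-2})$ and suppose that $\sum D_k^2=\infty$. We will show that

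$$\eta\kappa^2\ge1-CJ^{-1/2}. \tag{28}$$

Letting $\eta\downarrow\eta_0$ then contradicts (20) when $C_\theta$ is large enough.

Let $T_N=\sum_{k\le N}\|u^k\|^2$. By Lemma 4, $\sum_{k<N}D_k^2\le31T_N+2(H_1-F_*)$, so $T_N\to\infty$. Summing (17) gives

$$D_N^2+\sum_{k=2}^N(E_k^2+2\delta_k)\le2\eta T_N+D_1^2. \tag{29}$$

For a sequence $g$, write $[g]^2=T_N^{-1}\sum_{k\le N}\|g^k\|^2$, summing over the indices at which $g^k$ is defined. Define $[g]_M$ in the same way. Delaying a sequence does not increase these quantities. From now on we omit terms that vanish as $N\to\infty$, such as the contribution of finitely many initial indices.

Put $\nabla_Lg^k=(g^k-g^{k-L})/L$. Since $M\succeq(1-\theta)I$, we have

$$[u]=1,\qquad [d]\le C,\qquad [\nabla_1d]_M^2\le2\eta,\qquad \max_{k\le N}\|d^k\|^2\le CT_N/\kappa^2. \tag{30}$$

*Step 1: choice of a lag.* Put $\square_Lg^k=\nabla_Lg^k-\nabla_Lg^{k-L}$. The parallelogram law gives

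$$[\nabla_{2L}d]_M^2+\tfrac14[\square_Ld]_M^2\le[\nabla_Ld]_M^2.$$

Summing over powers of two, we find $L=2^j$ with $J\le j<2J$ such that

$$[\nabla_Ld]_M^2\le2\eta,\qquad[\square_Ld]_M^2\le8\eta/J. \tag{31}$$

Fix this $L$ and drop the subscript. Both $1/L$ and $L/\kappa$ are at most $2^{-J}$.

*Step 2: the cross term in $[\nabla d]_M^2$ is small.* Let $w_i^k=\min\{|(Bu^k)_i|,|r_i^k|\}$. The decomposition of $Bu^k$ in Appendix C gives

$$w_i^k\le\big((v_i^k-v_i^{k-1})r_i^k\big)^{1/2}+|b_i^k-b_i^{k-1}|.$$

Hence $[w]\le C/\kappa$ by (29).

Fix $i$ and $k$. One of the two sequences $g=(Bu)_i$ and $g=r_i$ has magnitude $w_i$ at two of the three times $k$, $k-L$ and $k-2L$. We also have

$$g^k-g^{k-L}=L\square g^k+g^{k-L}-g^{k-2L}=\tfrac12\big(L\square g^k+g^k-g^{k-2L}\big).$$

Using the expression that involves those two times, we obtain

$$\min\{|(B\nabla u^k)_i|,|\nabla r_i^k|\}\le|(B\square u^k)_i|+|\square r_i^k|+\frac{w_i^k+w_i^{k-L}+w_i^{k-2L}}L.$$

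The Cauchy–Schwarz inequality and (31) now give

$$T_N^{-1}\sum_{k\le N}|\langle B\nabla u^k,\nabla r^k\rangle|\le C[\nabla d]\big([\square d]+[w]/L\big)\le C\kappa^{-2}J^{-1/2}.$$

Expanding $[\nabla d]_M^2$ in (31), we conclude that

$$\kappa^2\big([\nabla u]^2+[\nabla r]^2\big)\le2\eta\kappa^2+CJ^{-1/2}. \tag{32}$$

*Step 3: both terms on the left of (32) are large.* Consider the points (10), with $\bar a^k=\eta x^k-\bar e^k$. The sequences $\nabla x$ and $\nabla\lambda$ are averages of $L$ delays of $u$ and $r$. By (30),

$$[\nabla x-u]+[\nabla\lambda-r]+[\bar e-u]\le CL/\kappa\le C2^{-J},$$

$$\kappa[\nabla\bar a]\le\kappa\eta[\nabla x]+\kappa[\nabla u]+2\kappa[\nabla_1r]/L\le\kappa[\nabla u]+C2^{-J}.$$

Apply each of (14)–(16) to $\bar s^k$ and $\bar s^{k-L}$, sum over $k\le N$, and divide by $LT_N$. The left sides telescope. By (13) and the last bound in (30), they are at least $-C/\kappa$. Using $\eta L\le2^{-J}$, $\kappa\eta\le2^{-J}$ and $\kappa[\nabla r]\le C$, we get respectively

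$$
\begin{aligned}
[r]^2&\le\kappa[r][\nabla u]+C2^{-J},\\
1&\le\kappa[r][\nabla u]+C2^{-J},\\
1&\le\kappa[\nabla r]+C2^{-J}.
\end{aligned}
$$

Add the first two inequalities and use $2\kappa[r][\nabla u]\le[r]^2+\kappa^2[\nabla u]^2$. This gives $\kappa^2[\nabla u]^2\ge1-C2^{-J}$. The third inequality gives the same bound for $\kappa^2[\nabla r]^2$. Together with (32), these prove (28). ∎

## Appendix F: Proof of Theorem 2

We use two Łojasiewicz inequalities.

(L1) Let $g,h$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $h=0$. Then $|g|\le C|h|^\alpha$ for some $C,\alpha>0$ [18, Cor. 2.6.7].

(L2) Let $F$ be continuous and semialgebraic on $\mathbb R^n$, and fix a compact set and a value $c$. For some $C,\alpha>0$, the bound $|F(x)-c|\le C\operatorname{dist}(0,\partial F(x))^{1+\alpha}$ holds at all points of that set where $F(x)$ is close enough to $c$. This follows from [19, Thm. 3.1] by a finite covering.

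*Step 1: bounded iterates.* Let the problem be admissible, with $f$ and $P$ finite and semialgebraic, and suppose that the iterates are bounded. By (27), $D_k\to0$ and $H_k$ decreases to a limit $H_\infty$.

The solutions of (8) form a closed semialgebraic set. By (L1), there is a stationary pair within distance $CD_k^\alpha$ of $(x^{k+1},\lambda^k)$, and we may take $\alpha\le1$. Apply (14) with this pair and $e'=b'=0$. Since $W'=0$, we get $W_k\le CD_k^{1+\alpha}$.

By (13) and (23), $U_k=F(\hat x^k)+O(D_k^2)$. Hence $F(\hat x^k)\to H_\infty$. The vector $-e^k-\eta(\hat x^k-x^{k+1})$ lies in $\partial F(\hat x^k)$ and has norm $O(D_k)$. After decreasing $\alpha$, (L2) gives

$$G_k:=H_k-H_\infty\le CD_k^{1+\alpha}\quad\text{for large }k.$$

We finish as in [20]. If $G_k=0$, the iteration has reached a fixed point. Otherwise, concavity and (27) give, with $\gamma=\alpha/(1+\alpha)$,

$$G_k^\gamma-G_{k+1}^\gamma\ge\tfrac\gamma{16}G_k^{-1/(1+\alpha)}D_k^2\ge D_k/C.$$

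Thus $\sum D_k<\infty$, and $z^k$ converges by (18).

*Step 2: penalties (i)–(iii).* The loss is Lipschitz, so $\lambda^k$ is bounded. The loss is also coercive, $P\ge0$ and $F(\hat x^k)\le H_1$. Hence $B\hat x^k$ is bounded, and so is $Bx^{k+1}$.

The scalar penalty is constant on $|t|\ge R$ for some $R$. Consider the following system in $\xi$:

- $B\xi=Bx^{k+1}$;
- $\xi_j=x_j^{k+1}$ whenever $|x_j^{k+1}|\le R+1$;
- $\operatorname{sign}(x_j^{k+1})\,\xi_j\ge R+1$ for the other $j$.

It is solved by $x^{k+1}$, its right side is bounded, and only finitely many coefficient matrices occur. Hoffman's theorem [21] bounds the least norm of a solution by a matrix-dependent multiple of the norm of the right side. So there is a bounded sequence of solutions $\xi^k$.

Translation by $\xi^k-x^{k+1}$ preserves $Bx$ and $P(x)$ on the open unit ball about $x^{k+1}$. Apply (L1) and (L2) to the translated points, which are bounded, and translate back. For large $k$, all points involved lie in that ball. The estimates of Step 1 therefore hold, and $z^k$ converges.

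*Step 3: the $\ell_q$-penalty.* We return to the original variables and bound the nonzero entries away from zero, an idea familiar from [22]. Put $s=\tau/\rho$. For $k\ge2$, $x^{k+1}$ is a proximal point of $x^k-sA^T(2\lambda^k-\lambda^{k-1})$, and $\|A^T(2\lambda^k-\lambda^{k-1})\|_\infty\le\Gamma$. From (4) and $\rho>16\omega_q\tau$ we get $s\Gamma\le t_0$. If $x_j^{k+1}\ne0$, optimality gives

$$|x_j^{k+1}|+sq|x_j^{k+1}|^{q-1}\le\operatorname{sign}(x_j^{k+1})\,x_j^k+s\Gamma. \tag{33}$$

If also $|x_j^k|\le t_0$, then $|x_j^{k+1}|\le2t_0$. Since $q(2t_0)^{q-1}=2\Gamma$, it follows that $|x_j^{k+1}|\le|x_j^k|-s\Gamma$. So a coordinate that enters $[-t_0,t_0]$ reaches zero in finitely many steps and stays there. Every other coordinate has magnitude above $t_0$ for all $k\ge2$, and keeps its sign by (33).

On coordinates of the first kind, replace the penalty by $\Gamma|t|$. On those of the second kind, after reflection if necessary, keep $t^q$ for $t\ge t_0$ and use

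$$t_0^q+qt_0^{q-1}(t-t_0)+(t-t_0)^2\qquad\text{for }t<t_0.$$

The new penalty is coercive, semialgebraic and $\omega_q$-weakly convex. The late iterates satisfy the optimality conditions of its strongly convex subproblems, so they form an orbit of (6) for the new problem. They are bounded by Lemma 4 and converge by Step 1. The limit is stationary for (1), because the subdifferential of $|t|^q$ at zero is $\mathbb R$. ∎

## Appendix G: Proof of Theorem 3

Use the normalization (7). Scaling all variables by one further common factor, and the objective by its square, we may assume that $f_i(t)=\sqrt{(t-y_i)^2+\varepsilon^2}$. This multiplies $\varepsilon$ by a fixed constant and leaves $B$ and $\eta_0$ unchanged. Put $\sigma=1/\kappa$. The hypotheses and (5) give $\sigma^2<\eta_0$ and $\sigma^2<\frac12$.

*Step 1: the instance.* Choose a smallest submatrix $B_{ZS}$ whose inverse $X$ has norm $\kappa$. We claim that $\sigma$ is a simple singular value of $B_{ZS}$. If $|S|\ge2$, choose $X_{ji}\neq0$ and delete row $i$ and column $j$ of $B_{ZS}$. The result is nonsingular, and its inverse padded with zeros is $X-X_{\cdot i}X_{j\cdot}/X_{ji}$. This rank-one perturbation of $X$ has norm at least the second singular value of $X$. By minimality, that value is less than $\kappa$.

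Set $\lambda_i^*=1$ for $i\notin Z$. Choose $\lambda_Z^*\in(-1,1)^Z$ so that $g=-B^T\lambda^*$ has no zero entry in $S$. Take the MC penalty with slope $\nu>\|g\|_\infty$ and modulus $\eta=\sigma^2+\alpha\varepsilon$, where $\alpha$ is fixed below. For small $\varepsilon$, $\eta<\min(\eta_0,1)$. Define

$$x_j^*=\operatorname{sign}(g_j)\frac{\nu-|g_j|}\eta\ \ (j\in S),\qquad x^*_{S^c}=0,\qquad y=Bx^*-\mathbf 1_{Z^c}.$$

For $j\in S$, the point $x_j^*$ is interior to a quadratic piece of the penalty, and $p'(x_j^*)=g_j$.

*Step 2: the local recursion.* Use $(x^k,\lambda^k,\lambda^{k-1})$ as the state. Any such initial state is obtained by setting $v^0=Bx^0-\lambda^0+\lambda^{-1}$. Put $\xi^k=(x^k-x^*)_S$ and $\Lambda^k=(\lambda^k-\lambda^*)_Z$. Let $h(t)=t/\sqrt{1-t^2}$ and $h^k=h(\lambda_Z^k)$.

On a ball about $(x^*,\lambda^*,\lambda^*)$ whose radius does not depend on small $\varepsilon$, one step of (6) gives $x^{k+1}_{S^c}=0$ and $\lambda^{k+1}_{Z^c}=\mathbf 1+O(\varepsilon^2)$. We start with these components at their base values. Then

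$$
\begin{aligned}
(1-\eta)\xi^{k+1}&=\xi^k-B_{ZS}^T(2\Lambda^k-\Lambda^{k-1})+O(\varepsilon^2),\\
B_{ZS}\xi^{k}&=\Lambda^{k}-\Lambda^{k-1}+\varepsilon h^{k},
\end{aligned}\tag{34}
$$

where $\xi^0$ is chosen to satisfy the second relation. That relation also shows that the state remains in the ball as long as $\Lambda^k$ remains small. Eliminating $\xi$, with $K=B_{ZS}B_{ZS}^T$, gives

$$
\begin{aligned}
&(1-\sigma^2)\Lambda^{k+1}-\big((2-\sigma^2)I-2K\big)\Lambda^k+(I-K)\Lambda^{k-1}\\
&\qquad=\varepsilon\big[\alpha(\Lambda^{k+1}-\Lambda^k)+h^k-(1-\sigma^2)h^{k+1}\big]+O(\varepsilon^2).
\end{aligned}\tag{35}
$$

An eigenvalue $t$ of $K$ gives the characteristic polynomial $(1-\sigma^2)z^2-(2-\sigma^2-2t)z+1-t$. For $\sigma^2<t<1$, its values at $1$ and $-1$ are $t>0$ and $4-2\sigma^2-3t>0$, and the product of its roots lies in $(0,1)$. Both roots are therefore inside the unit circle. For $t=\sigma^2$, the roots are $e^{\pm i\vartheta}$ with

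$$2\cos\vartheta=2-\frac{\sigma^2}{1-\sigma^2},\qquad 0<\vartheta<\frac\pi3.$$

Let $\zeta$ be a unit eigenvector for $\sigma^2$. If $\varepsilon=0$, then $\Lambda^k=R\cos(k\vartheta)\zeta$ is an exact orbit for small $R>0$. By (34), this proves the theorem in that case.

*Step 3: positive $\varepsilon$.* We use the standard averaging argument for a Neimark–Sacker bifurcation. Let $l_k=\langle\zeta,\Lambda^k\rangle$, and start with the other components of $\Lambda$ equal to zero. By (35), they remain $O(\varepsilon)$ while the state stays in the ball. Expand

$$\psi(l):=\langle\zeta,h(\lambda_Z^*+l\zeta)\rangle=\psi_0+\psi_1l+\psi_2l^2+\psi_3l^3+O(l^4).$$

Here $\psi_3>0$, because $h'''(t)=3(1+4t^2)(1-t^2)^{-7/2}>0$. Equation (35) yields

$$l_{k+1}-2\cos\vartheta\,l_k+l_{k-1}=\varepsilon\Phi_k+O(\varepsilon^2),\qquad \Phi_k=\frac{\alpha(l_{k+1}-l_k)+\psi(l_k)}{1-\sigma^2}-\psi(l_{k+1}).$$

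The squared amplitude $Q_k=(l_k^2-2\cos\vartheta\,l_kl_{k-1}+l_{k-1}^2)/\sin^2\vartheta$ therefore satisfies

$$Q_{k+1}-Q_k=\frac{\varepsilon\,\Phi_k(l_{k+1}-l_{k-1})}{\sin^2\vartheta}+O(\varepsilon^2).$$

On a block of $L$ steps that starts with amplitude $\varrho$, we have $l_k=\varrho\cos\varphi_k+O_L(\varepsilon)$, where $\varphi_{k+1}=\varphi_k+\vartheta$. To the same accuracy, $l_{k+1}-l_{k-1}=-2\varrho\sin\vartheta\sin\varphi_k$.

Up to $O(\varrho^5)+O_L(\varepsilon)$, the product $\Phi_k(l_{k+1}-l_{k-1})$ is a trigonometric polynomial in $\varphi_k$ of degree at most four. Its nonconstant harmonics have bounded partial sums, since $0<\vartheta<\pi/3$. Only the monomials $l_{k+1}$ and $l_{k+1}^3$ in $\Phi_k$ contribute to its mean, with the factors $\varrho^2\sin^2\vartheta$ and $\frac34\varrho^4\sin^2\vartheta$. Over the block, $Q$ thus changes by

$$\varepsilon L\varrho^2\Big[\frac\alpha{1-\sigma^2}-\psi_1-\tfrac34\psi_3\varrho^2+O(\varrho^3)\Big]+O(\varepsilon)+O_L(\varepsilon^2),$$

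where only the last constant depends on $L$.

Set $\alpha=(1-\sigma^2)(\psi_1+\frac92\psi_3R^2)$. The bracket becomes $\frac34\psi_3(6R^2-\varrho^2)+O(\varrho^3)$. Choose $R$ small, then $L$ large, and then $\varepsilon$ small. The amplitude increases over a block if $\varrho\in[R,2R]$, decreases if $\varrho\in[3R,4R]$, and changes by less than $R/2$ within each block. An amplitude starting in $[R,4R]$ therefore lies in that interval at the end of every block, and the orbit never leaves the ball.

By (34),

$$\langle\zeta,B_{ZS}(\xi^{k+1}-\xi^k)\rangle=-2(1-\cos\vartheta)l_k+O(\varepsilon).$$

For small $\varepsilon$ this does not tend to zero. Finally, take an initial amplitude in $(R,4R)$. After two steps, every sufficiently close initial point satisfies (34), has amplitude in $(R,4R)$, and has its other components of size $O(\varepsilon)$. The same argument applies to it.∎

## Appendix H: Proof of Proposition 1

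Let $t_0=\lceil\sqrt n\rceil$. Choose greedily a family of $(m-1)$-subsets of $\{1,\dots,n-1\}$ with $|I\setminus I'|\ge t_0$ for distinct members. Its size is

$$N\ge\binom{n-1}{m-1}n^{-2t_0}=\binom nm e^{-o(n)}.$$

Let $\nu_I$ be a unit normal to the columns of $G$ indexed by $I$, and let $g$ be the last column. Put $\delta=n/N$ and $\mathcal E_I=\{|\langle\nu_I,g\rangle|\le\delta\}$. Each of these events has probability $p=(1+o(1))2\delta/\sqrt{2\pi}$.

Let $t=|I\setminus I'|$. Given the common columns, the two normal directions are independent and uniform in a space of dimension $t+1$. Their angle $\varphi$ satisfies

$$E\frac1{\sin\varphi}=\frac{\int_0^\pi\sin^{t-2}s\,ds}{\int_0^\pi\sin^{t-1}s\,ds}=1+o(1),$$

uniformly for $t\ge t_0$. Given the normals, the joint density of their inner products with $g$ is at most $1/(2\pi\sin\varphi)$. Hence $\Pr(\mathcal E_I\cap\mathcal E_{I'})\le(1+o(1))p^2$.

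Since $Np\to\infty$, Chebyshev's inequality shows that some $\mathcal E_I$ occurs with probability tending to one. For $S=I\cup\{n\}$, the column submatrix $G_S$ is almost surely nonsingular, and $\|G_S^{-1}\|\ge1/\delta$. Orthonormalization multiplies this inverse on the right by $(GG^T)^{1/2}$, whose least eigenvalue exceeds one with probability tending to one. ∎
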